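# The Optimal Two-Sample Discrepancy after Thinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent samples of size $n$ from one distribution on $\mathbb R^d$ typically have counts that differ by order $\sqrt n$ on some orthant. Smirnov and Vershynin showed that discarding $O(n/T)$ points reduces this discrepancy to $T\log^{2d}n$, and asked whether the power of the logarithm is optimal. We prove that, for every $d\ge2$ and $1\le T\le n^\alpha$ with $\alpha<1/2$, the optimal worst-case order is $T\log^{d-1/2}n$. For online rules that discard a small constant fraction and must keep the discrepancy small at all times, the optimal order is $\log^{d+1/2}n$. The lower bounds come from a dual problem about weighted votes of orthants, for which we find the largest margin at which $k$ points can be shattered. The same construction determines, in every dimension $d\ge2$, the size of coresets for the Kolmogorov–Smirnov distance, the order of the discrepancy in Tusnády's problem, and the small ball exponent of the Brownian sheet.

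## 1 Introduction

Many learning procedures modify a sample so that it resembles another sample or a target distribution. Examples are reweighting under covariate shift (Yu and Szepesvári, 2012), quadrature with positive weights (Hayakawa, 2026) and the construction of coresets (Karnin and Liberty, 2019). The simplest modification is *thinning*: a few points are discarded and the others keep equal weights. A standard measure of the remaining mismatch is the largest difference of counts over orthants, which is the unnormalized Kolmogorov–Smirnov statistic.

Dwivedi et al. (2019) found that thinning a uniform sample on the cube makes its discrepancy polylogarithmic. Smirnov and Vershynin (2025) treated two samples from an arbitrary distribution. Their online rule discards $O(n/T)$ points on average and leaves an expected discrepancy of at most $T\log_2^{2d}n$. Their Remark 2 asks for an improvement or a matching lower bound.

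We show that the exponent $2d$ is not optimal, and we identify the right one. When the rule may inspect both samples, the optimal discrepancy has order $T\log^{d-1/2}n$ for $d\ge2$. An online rule attains $T\log^{d+1/2}n$ at all times, and this power of the logarithm is optimal for such a guarantee.

The main difficulty is the last factor $\sqrt{\log n}$ in the lower bounds, which separates a supremum over orthants from a mean square. The same factor is the gap in two older problems.

- Tusnády's problem asks for the worst combinatorial discrepancy of $k$ points with respect to boxes. It is at least of order $\log^{d-1}k$ (Matoušek et al., 2020) and at most of order $\log^{d-1/2}k$ (Nikolov, 2017).
- The small ball problem for the Brownian sheet was solved for $d=2$ by Talagrand (1994). For $d\ge3$, the best result known to us recovers only a small part of the missing power (Bilyk et al., 2008).

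Our argument closes both gaps. We recall a recent announcement of the planar case of Tusnády's problem, by exposing the digits of one coordinate, which we could not consult. We therefore claim these two consequences as new only for $d\ge3$.

Like Halász (1981) and Temlyakov (1995), we bound a supremum from below by integrating against a product of nonnegative factors. The new step is to obtain each factor from a minimum distance problem, under linear constraints that protect the later factors. The upper bounds combine known ideas: the stationary walk of Smirnov and Vershynin (2025), a Gaussian stationary law as in Liu et al. (2022), and the use of one coordinate as time as in Nikolov (2017).

Section 2 states the problems, and Section 3 relates them to weighted votes. Section 4 constructs the votes needed for the lower bounds. Section 5 gives the thinning algorithm, and Section 6 derives the optimal rates. Section 7 concludes. The longer proofs are collected in the appendices.

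We use the following notation. The inequality $y\le t$ between vectors is coordinatewise, and $\delta_y$ is the unit mass at $y$. For a finite signed measure $\nu$ on $\mathbb R^d$, put
$$\|\nu\|_{\rm KS}=\sup_t|\nu(\{y:y\le t\})|.$$
The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_q$ is the norm of $L^q([0,1]^d)$. The symbol $|S|$ denotes the cardinality of a finite set or the volume of a box. Clipping is written $[f]_\tau=\max\{-\tau,\min\{f,\tau\}\}$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ unless stated otherwise.

## 2 Preliminaries

### 2.1 Thinning of two samples

Let $X_1,\dots,X_n,Y_1,\dots,Y_n$ be independent with a common Borel distribution $P$ on $\mathbb R^d$. A thinning rule, possibly randomized, selects sets $S,S'\subset\{1,\dots,n\}$ of retained indices. It has *budget* $n/T$ if $\mathbb E[2n-|S|-|S'|]\le n/T$. We study
$$\Delta(n,T)=\sup_P\ \inf\ \mathbb E\Big\|\sum_{i\in S}\delta_{X_i}-\sum_{i\in S'}\delta_{Y_i}\Big\|_{\rm KS},$$
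where the infimum is over rules with budget $n/T$.

### 2.2 Thinning of a stream

Let $Z_1,\dots,Z_n$ be independent with law $P$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the points. The sign says which sample a point belongs to. The *running discrepancy* of a retained set $S$ is
$$D(S)=\max_{j\le n}\Big\|\sum_{i\in S,\ i\le j}\sigma_i\delta_{Z_i}\Big\|_{\rm KS}.$$
Budget $n/T$ now means $\mathbb E[n-|S|]\le n/T$. A rule is *online* if it decides on each point before seeing the next.

This is the setting of Proposition 1 of Smirnov and Vershynin (2025). They obtain their two-sample theorem from it by interleaving the samples with a fair coin, at the cost of $O(\sqrt n)$ further discards.

### 2.3 Known results used in the proofs

Let $\mathcal C$ be the class of weighted votes of orthants,
$$f(y)=\int_{[0,1]^d}\mathbf 1\{y\le t\}\,\mu(dt),\qquad y\in[0,1]^d,$$
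where $\mu$ is a signed measure of total variation at most one. This class is convex and symmetric. Write $\mathcal N(\mathcal C,\rho)$ for its covering number in $L^2([0,1]^d)$.

**Fact 1** (Blei et al., 2007). *For $d\ge2$ and $0<\rho<1/e$,*
$$\log\mathcal N(\mathcal C,\rho)\le C\rho^{-1}\log^{d-1/2}(1/\rho).$$

The cited theorem concerns probability distribution functions on $[0,1]^d$. It applies to $\mathcal C$ because, after a reflection, every member is $a_1F_1-a_2F_2$ with distribution functions $F_1,F_2$ and $a_1,a_2\in[0,1]$.

A class *$\beta$-shatters* a set $J$ if there is a function $l$ on $J$ with the following property. For every $\sigma\in\{\pm1\}^J$, some member of the class is at least $l+\beta$ where $\sigma=1$ and at most $l$ where $\sigma=-1$.

**Fact 2** (Mendelson and Vershynin, 2003, Theorem 1). *Let $0<\beta<1$. A class of $[-1,1]$-valued functions that is $\beta$-separated in $L^2$ of a probability measure has at most $(2/\beta)^{Cv}$ members, where $v$ is the largest size of a set that it $c\beta$-shatters. Here $c$ and $C$ are absolute.*

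We use Fact 2 in the following form. Suppose that the functions $[f]_\tau$, $f\in\mathcal F$, are $\beta\tau$-separated. Clipping is monotone and 1-Lipschitz. Hence there are a set $J$ with $|J|\ge c_\beta\log|\mathcal F|$ and functions $f_\sigma\in\mathcal F$, indexed by $\sigma\in\{\pm1\}^J$, such that
$$\sigma(y)\,\big(f_\sigma(y)-f_{-\sigma}(y)\big)\ge c_\beta\,\tau\qquad(y\in J).\tag{1}$$

We also need two standard Gaussian estimates. An $\eta$-Lipschitz function of a standard Gaussian vector falls $x$ below its mean with probability at most $e^{-x^2/(2\eta^2)}$. The maximum of $k$ centered Gaussian variables with variances at most $\eta^2$ has mean at most $\eta\sqrt{2\log k}$.

## 3 Relation between Thinning and Weighted Votes

For a signed measure $\nu$ on $[0,1]^d$, Fubini's theorem gives
$$\|\nu\|_{\rm KS}=\sup_{f\in\mathcal C}\int f\,d\nu.\tag{2}$$

Thinning asks for the minimum distance between two sets of reweighted samples. Such problems are dual to margin problems (Bennett and Bredensteiner, 2000), and a penalty on the weights corresponds to the conjugate of a loss function (Kanamori et al., 2012). We need only the elementary direction of this correspondence.

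**Lemma 1.** *Let $\ell:\mathbb R\to\mathbb R$ have conjugate $\ell^*(a)=\sup_x\{ax-\ell(x)\}$. For points $z_i\in[0,1]^d$, signs $\sigma_i$, real weights $a_i$ and $f\in\mathcal C$,*
$$\Big\|\sum_ia_i\sigma_i\delta_{z_i}\Big\|_{\rm KS}+\sum_i\ell^*(1-a_i)\ \ge\ \sum_i\big\{\sigma_if(z_i)-\ell(\sigma_if(z_i))\big\}.$$

*Proof.* Apply (2), and then $(1-a_i)x\le\ell(x)+\ell^*(1-a_i)$ with $x=\sigma_if(z_i)$. ∎

**Example 1** (quadratic loss). For $\ell(x)=x^2/(4\lambda)$ with $\lambda>0$, we have $\ell^*(a)=\lambda a^2$. Thus every retained set $S\subset\{1,\dots,n\}$ satisfies
$$\Big\|\sum_{i\in S}\sigma_i\delta_{z_i}\Big\|_{\rm KS}+\lambda(n-|S|)\ \ge\ \sum_{i=1}^n\sigma_if(z_i)-\frac1{4\lambda}\sum_{i=1}^nf(z_i)^2.\tag{3}$$

A single vote therefore gives a lower bound for all thinning rules, provided that it has small norm and correlates well with the noise. We first construct such a vote for Gaussian noise.

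## 4 Construction of Weighted Votes

In this section $d\ge2$ and $r=d-1$. Points of the cube are written $(x,z)$ with $x\in[0,1)^r$ and $z\in[0,1)$.

### 4.1 Wavelets and regular densities

Let $b$ be a large multiple of 4, to be fixed in Lemma 2. A *$b$-adic interval of generation $k$* is an interval $[ib^{-k},(i+1)b^{-k})\subset[0,1)$ with $i$ an integer.

Define step functions $\psi$ and $w$ by their values on the four quarters of $[0,1)$, and define $\Lambda$ by integration:
$$\psi=(1,-1,-1,1),\qquad w=(-\tfrac13,1,-1,\tfrac13),\qquad \Lambda(z)=4\int_0^z\psi.$$
Then $|\Lambda|\le1$, the function $\Lambda$ is affine on each quarter, and
$$\int\Lambda=0,\qquad\int\Lambda^2=\tfrac13,\qquad\int w=\int zw(z)\,dz=0,\qquad\int w\Lambda=\tfrac16.$$

For a $b$-adic interval $I$, let $\psi_I,w_I,\Lambda_I$ be these functions transported affinely to $I$ and extended by zero. Their heights are unchanged. For $b$-adic intervals $I$ and $J$,
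$$\int\Lambda_Iw_J=\frac{|I|}6\,\mathbf 1\{I=J\}.\tag{4}$$
Indeed, if $J\subsetneq I$ then $\Lambda_I$ is affine on $J$, and if $I\subsetneq J$ then $w_J$ is constant on $I$.

A *box* is a product of $b$-adic intervals. For a box $Q$, let $\psi_Q$ and $\Lambda_Q$ be the tensor products. In $[0,1)^d$, the functions $e_Q=|Q|^{-1/2}\psi_Q$ are orthonormal, and
$$\int_{\{y\le t\}}e_Q(y)\,dy=4^{-d}|Q|^{1/2}\Lambda_Q(t).\tag{5}$$

A box in $[0,1)^r$ with side lengths $b^{-a_1},\dots,b^{-a_r}$ has *shape* $a$ and *order* $a_1+\dots+a_r$. Let $\mathcal R_s$ be the set of boxes of order $s$. There are $M_s=\binom{s+r-1}{r-1}$ shapes of this order, so $|\mathcal R_s|=M_sb^s$. Put
$$V_s=\operatorname{span}\{\mathbf 1_R,\ \Lambda_R^2:\ R\text{ has order less than }s\}.$$

**Definition 1.** A probability density $p$ on $[0,1)^r$ is *$s$-regular* if

1. $\int\Lambda_R^2\,p=3^{-r}|R|$ for all $R\in\mathcal R_s$;
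2. $\int_Rp\le2^j|R|$ for all $j\ge0$ and $R\in\mathcal R_{s+j}$.

The next lemma, proved in Appendix A, supplies one factor of the product.

**Lemma 2.** *There are positive constants $\kappa,K$ and a multiple $b$ of 4, depending only on $d$, with the following property. Let $s\ge1$ and let $p$ be $s$-regular. Let $\mathcal H_s(p)$ be the set of measurable functions $h$ such that*
$$|h|\le1,\qquad\int hvp=0\quad(v\in V_s),\qquad\sum_{R\in\mathcal R_s}\Big(\int\Lambda_Rhp\Big)^2\le Kb^{-s}.\tag{6}$$
*If $(g_R)_{R\in\mathcal R_s}$ is standard Gaussian, then with probability at least $1/2$ some $h\in\mathcal H_s(p)$ satisfies*
$$\sum_{R\in\mathcal R_s}g_R\int\Lambda_Rhp>\kappa\sqrt{M_s}.\tag{7}$$

The lemma rests on a dimension count. Under a regular density, the field $\sum g_R\Lambda_R$ has effective rank of order $M_sb^s$. The dimension of $V_s$ is smaller by a factor of order $b$, so orthogonality to $V_s$ costs little. This orthogonality is what keeps the later densities regular.

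### 4.2 Tilting along the last coordinate

Fix an integer $L\ge1$. Let $\mathcal Q$ consist of the boxes $R\times I$ where $I$ has generation $k\in\{0,\dots,L-1\}$ and $R\in\mathcal R_{2L-k}$. Each has volume $b^{-2L}$. Put
$$N=|\mathcal Q|,\qquad\gamma=4^{-d}\sqrt{KL}\,b^{-2L}.$$
Since $M_s\asymp s^{d-2}$,
$$N\asymp L^{d-1}b^{2L},\qquad\gamma\sqrt N\asymp L^{d/2}b^{-L},\qquad\gamma N\asymp L^{d-1/2}.\tag{8}$$

Let $Uf=(\int fe_Q)_{Q\in\mathcal Q}$, and let $g$ be standard Gaussian in $\mathbb R^{\mathcal Q}$. The width of a class $\mathcal A$ is
$$\omega(\mathcal A)=\mathbb E\sup_{f\in\mathcal A}\langle g,Uf\rangle.$$

**Lemma 3.** *The class $\mathcal C'=\{f\in\mathcal C:\|Uf\|\le\gamma\}$ satisfies $\omega(\mathcal C')\ge c_1\gamma\sqrt N$, where $c_1>0$ depends only on $d$.*

*Proof.* We attach a density $p_I$ on $[0,1)^r$ to each interval $I$ of generation at most $L$, starting from $p_{[0,1)}=1$.

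Let $I$ have generation $k<L$, and put $s=2L-k$. Choose $h_I\in\mathcal H_s(p_I)$ satisfying (7) for the vector $(g_{R\times I})_{R\in\mathcal R_s}$. If there is none, put $h_I=0$. For each child $J$ of $I$, define
$$p_J=(1+w_I(J)h_I)\,p_I,$$
where $w_I(J)$ is the constant value of $w_I$ on $J$. Then $0\le p_J\le2p_I$.

To make the choice measurable, take the first suitable element of a countable subset of $\mathcal H_s(p_I)$ that is dense in $L^2(p_I)$. Each $p_I$ then takes only countably many values.

We claim that $p_I$ is $s$-regular. Every strict ancestor $I'$ of $I$ has $h_{I'}$ orthogonal to $V_{s+1}$ in $L^2(p_{I'})$. Hence $\int vp_I=\int v$ for all $v\in V_{s+1}$. This shows that $p_I$ is a probability density, that condition 1 holds, and that each box of order $s$ has its Lebesgue mass.

Now let $R\in\mathcal R_{s+j}$. If $j\le k$, the ancestor $I'$ of generation $k-j$ gives $R$ mass $|R|$, and $p_I\le2^jp_{I'}$. If $j>k$, then $p_I\le2^k\le2^j$. Condition 2 follows in both cases.

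The density $p_I$ depends only on the Gaussian variables of the strict ancestors of $I$. By Lemma 2, therefore, $h_I$ satisfies (7) with probability at least $1/2$.

Define a probability density on the cube by $\pi(x,z)=p_J(x)$, where $J$ is the interval of generation $L$ containing $z$. Telescoping over generations gives
$$\pi(x,z)=1+\sum_Iw_I(z)h_I(x)p_I(x),$$
with the sum over intervals of generation less than $L$. Let $f\in\mathcal C$ be the vote with $\mu(dt)=\pi(t)\,dt$. By (4), (5) and $\int\Lambda_I=0$,
$$(Uf)_{R\times I}=4^{-d}b^{-L}\,\frac{|I|}6\int\Lambda_Rh_Ip_I.$$
The last constraint in (6) yields
$$\|Uf\|^2\le16^{-d}b^{-2L}\sum_{k<L}b^k\cdot b^{-2k}\cdot Kb^{-(2L-k)}=\gamma^2,$$
so $f\in\mathcal C'$. Since $\sum_I|I|=L$ and $M_s$ is nondecreasing in $s$,
$$\mathbb E\langle g,Uf\rangle\ge4^{-d}b^{-L}\,\frac{\kappa L\sqrt{M_L}}{12}.$$
By (8), the right-hand side has order $\gamma\sqrt N$. ∎

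### 4.3 From width to shattering

To apply Fact 2, we need many votes that remain far apart after clipping at their own scale. Appendix B extracts them from Lemma 3.

**Lemma 4.** *There is $\beta\in(0,1)$, depending only on $d$, with the following property. For every sufficiently large $u$, there are $\tau\ge cu^{-1}\log^{d-1/2}u$ and $\mathcal F\subset\mathcal C$ with $|\mathcal F|=\lceil e^u\rceil$ such that*
$$\|f\|_2\le\tau,\qquad\big\|[f]_\tau-[f']_\tau\big\|_2\ge\beta\tau$$
*for all distinct $f,f'\in\mathcal F$.*

**Theorem 1.** *For every $d\ge2$ and $k\ge2$, there are points $y_1,\dots,y_k\in[0,1]^d$ such that*
$$\Big\|\sum_{i=1}^ka_i\delta_{y_i}\Big\|_{\rm KS}\ge c\,\frac{\log^{d-1/2}k}{k}\sum_{i=1}^k|a_i|\qquad\text{for all }a\in\mathbb R^k.$$

*Proof.* For bounded $k$, take distinct points on the diagonal. The left-hand side is then at least $\max_i|a_i|/2$.

For large $k$, apply Lemma 4 with $u=k/c_\beta$, and take $k$ points from the set $J$ in (1). Given $a$, choose $\sigma$ to agree with the signs of the $a_i$. The function $f=(f_\sigma-f_{-\sigma})/2$ belongs to $\mathcal C$, and
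$$\sum_ia_if(y_i)\ge\frac{c_\beta\tau}2\sum_i|a_i|.$$
Now use (2). ∎

Thus weighted votes of orthants realize every labeling of these points with margin of order $k^{-1}\log^{d-1/2}k$. This notion of shattering, and its relation to discrepancy, was studied for boosting by Alon et al. (2021). No larger order is possible, because a margin $\eta$ for all labelings forces every coloring to have discrepancy at least $\eta k$, while Nikolov (2017) provides a coloring with discrepancy $O(\log^{d-1/2}k)$.

## 5 Thinning Algorithm

We first thin points of a grid $\{1,\dots,2^q\}^r$, where now $r\ge1$ is arbitrary. Consider vectors indexed by the dyadic boxes of this grid.

A point $z$ lies in $(q+1)^r$ dyadic boxes. Let $v(z)$ be their indicator vector, divided by $(q+1)^{r/2}$. An orthant $\{z\le t\}$ is a disjoint union of at most $(q+1)^r$ dyadic boxes. Let $\bar v(t)$ be their indicator vector, multiplied by $(q+1)^{r/2}$. Then
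$$\|v(z)\|=1,\qquad\|\bar v(t)\|\le(q+1)^r,\qquad\langle\bar v(t),v(z)\rangle=\mathbf 1\{z\le t\}.$$

> **Gaussian thinning**
>
> **Inputs.** Grid points $z_1,\dots,z_m$, signs $\sigma_1,\dots,\sigma_m$, and $\theta>0$.
>
> **Initialization.** Draw $W_0$ from the density $\varphi$ of $N(0,\theta^2\mathrm{Id})$.
>
> **Step $i$.** Put $W'=W_{i-1}+\sigma_iv(z_i)$. With probability $\min\{1,\varphi(W')/\varphi(W_{i-1})\}$, retain point $i$ and set $W_i=W'$. Otherwise discard it and set $W_i=W_{i-1}$.
>
> **Output.** The set $S$ of retained indices.

**Lemma 5.** *Suppose that the points are fixed and the signs are independent and uniform. Then each point is discarded with probability at most $1/(2\theta)$, and*
$$\mathbb E\max_{j\le m}\Big\|\sum_{i\in S,\ i\le j}\sigma_i\delta_{z_i}\Big\|_{\rm KS}\le2\theta(q+1)^r\sqrt{2\log\big(2^{qr+1}(m+1)\big)}.$$

*Proof.* Each step is a Metropolis step with a symmetric proposal, so every $W_i$ has density $\varphi$. The rejection probability is the total variation distance between $\varphi$ and its translate by a unit vector. This is at most $1/(\theta\sqrt{2\pi})$.

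The signed count in $\{z\le t\}$ at time $j$ equals $\langle\bar v(t),W_j-W_0\rangle$. Apply the Gaussian maximal inequality to the variables $\pm\langle\bar v(t),W_j\rangle$ for $0\le j\le m$. ∎

## 6 Optimal Rates

### 6.1 Two samples

Sorting by one coordinate lets us use Lemma 5 with $r=d-1$. The uniform distribution on the points of Theorem 1 gives a matching lower bound. Details are in Appendix C.

**Theorem 2.** *Let $d\ge2$ and $0<\alpha<1/2$. For all $n\ge2$ and $1\le T\le n^\alpha$,*
$$c\,T\log^{d-1/2}n\le\Delta(n,T)\le C\,T\log^{d-1/2}n,$$
*where $c$ and $C$ depend only on $d$ and $\alpha$. The upper bound is attained by a rule that does not know $P$.*

### 6.2 Streams

For the running discrepancy, time acts as an additional coordinate. Appendix D proves the following result.

**Theorem 3.** *Let $d\ge1$.*

1. *For all $n\ge2$ and $T\ge1$, there is an online rule with budget $n/T$ such that $\mathbb ED(S)\le CT\log^{d+1/2}n$ for every $P$. The rule does not know $P$.*
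2. *Let $P$ be uniform on $[0,1]^d$. There are $T_0$ and $n_0$, depending only on $d$, such that for $T\ge T_0$ and $n\ge n_0$ every rule with budget $n/T$, online or not, has $\mathbb ED(S)\ge c\log^{d+1/2}n$.*

With the interleaving recalled in Section 2.2, part 1 lowers the exponent in the online two-sample theorem of Smirnov and Vershynin from $2d$ to $d+1/2$.

### 6.3 Coresets, entropy and small balls

An *$\varepsilon$-coreset* of a finite data set is a weighted subset whose distribution function is uniformly within $\varepsilon$ of the empirical distribution function.

**Corollary 1.** *Let $d\ge2$. Then*
$$\max_{y_1,\dots,y_k\in\mathbb R^d}\ \min_{\sigma\in\{\pm1\}^k}\Big\|\sum_i\sigma_i\delta_{y_i}\Big\|_{\rm KS}\asymp\log^{d-1/2}k.$$
*As $\varepsilon\to0$, the worst-case size of a smallest $\varepsilon$-coreset has order $\varepsilon^{-1}\log^{d-1/2}(1/\varepsilon)$.*

*Proof.* The first upper bound is due to Nikolov (2017). The second follows from it by the standard halving argument (Matoušek, 1999). The first lower bound is Theorem 1 with $a=\sigma$.

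For the second lower bound, use the $k$ points of Theorem 1 as data. Any weight vector supported on at most $k/2$ points is at $\ell^1$ distance at least $1/2$ from the uniform weights. Its error is therefore at least $ck^{-1}\log^{d-1/2}k$. Take the largest $k$ for which this exceeds $\varepsilon$. ∎

Discrepancy over all axis-parallel boxes is within a factor $2^d$ of discrepancy over orthants. The first statement thus determines the order in Tusnády's problem.

**Corollary 2.** *Let $d\ge2$, and let $\mathbb B$ be the Brownian sheet on $[0,1]^d$. As $\varepsilon\to0$,*
$$\log\mathcal N(\mathcal C,\varepsilon)\asymp\frac{\log^{d-1/2}(1/\varepsilon)}{\varepsilon},\qquad-\log\Pr\Big(\sup_t|\mathbb B(t)|\le\varepsilon\Big)\asymp\frac{\log^{2d-1}(1/\varepsilon)}{\varepsilon^2}.$$

*Proof.* The upper bounds are Fact 1 and the theorem of Dunker et al. (1999). The entropy lower bound follows from Lemma 4, since clipping does not increase distances.

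For the last bound, put $g_Q=\int e_Q\,d\mathbb B$. The sheet is the sum of the process $t\mapsto\langle g,U\mathbf 1_{[0,t]}\rangle$ and an independent centered Gaussian process. The supremum norm of the first process is at least $\sup_{f\in\mathcal C'}\langle g,Uf\rangle$, which is $\gamma$-Lipschitz in $g$.

By Anderson's inequality, a shift cannot increase the probability that a centered Gaussian vector lies in a symmetric convex set. Lemma 3 and Gaussian concentration therefore give
$$\Pr\Big(\sup_t|\mathbb B(t)|\le\tfrac12c_1\gamma\sqrt N\Big)\le e^{-c_1^2N/8}.$$
Take the largest $L$ with $c_1\gamma\sqrt N/2\ge\varepsilon$. By (8), $N\asymp\varepsilon^{-2}\log^{2d-1}(1/\varepsilon)$. ∎

## 7 Conclusion

Discarding $n/T$ points aligns two samples in dimension $d\ge2$ to within order $T\log^{d-1/2}n$, and no rule does better for all distributions. Keeping a stream aligned at all times costs one more logarithm. Both lower bounds come from a single construction of weighted votes.

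Some questions remain. For online rules judged only by their final discrepancy, our bounds leave the exponent between $d-1/2$ and $d+1/2$ when $d\ge2$. Theorem 3 does not determine the optimal dependence on $T$. Finally, our construction uses random coefficients. It does not prove the deterministic small ball inequality studied by Bilyk et al. (2008), and it gives no new bound on star discrepancy with respect to Lebesgue measure.

## Appendix A: Proof of Lemma 2

Put $M=M_s$, and fix constants in the following order:
$$\kappa=\frac{3^{-r}}4\sqrt{\frac2\pi},\qquad\xi=\log\Big(1+\frac{10}\kappa\Big),\qquad C_1=\sum_{j\ge0}(2j+1)^r2^{-j},\qquad K=\frac{8C_1\xi}{\kappa^2}.$$
None of them depends on $b$. Let $b$ be a multiple of 4 with $b\ge32K\xi/\kappa^2$.

Define $A:\mathbb R^{\mathcal R_s}\to L^2(p)$ by $Ag=\sum_Rg_R\Lambda_R$, and put $G=Ag$. In this appendix, $\|\cdot\|_{1,p}$ is the norm of $L^1(p)$, and $p(R)=\int_Rp$.

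*Size of the field.* Condition 1 of Definition 1 gives $\operatorname{tr}A^*A=3^{-r}M$. The variance $\Sigma(x)=\sum_R\Lambda_R(x)^2$ is at most $M$, so $\sqrt\Sigma\ge\Sigma/\sqrt M$. Hence
$$\mathbb E\|G\|_{1,p}=\sqrt{2/\pi}\int\sqrt\Sigma\,p\ge4\kappa\sqrt M.\tag{9}$$

*Spectrum.* Take two shapes $a,a'$ of order $s$. Let their coordinatewise maximum $a\vee a'$ have order $s+j$. The nonempty intersections of boxes of shapes $a$ and $a'$ are exactly the boxes of shape $a\vee a'$, each occurring once. By condition 2,
$$\sum_{R,R'}\Big(\int\Lambda_R\Lambda_{R'}p\Big)^2\le\sum_{Q}p(Q)^2\le\max_Qp(Q)\le(2/b)^jb^{-s},$$
where $R,R',Q$ run over the boxes of shapes $a,a',a\vee a'$, respectively.

The shapes $a$ and $a'$ have the same order, so each coordinate of $a-a'$ has absolute value at most $j$. For given $a$ and $j$ there are thus at most $(2j+1)^r$ choices of $a'$. Summing over shapes and using $b\ge4$, we obtain
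$$\operatorname{tr}\big((A^*A)^2\big)\le C_1Mb^{-s}.\tag{10}$$

Let $E\subset L^2(p)$ be spanned by the eigenfunctions of $AA^*$ with eigenvalues above $Kb^{-s}$. By (10), $\dim E\le C_1Mb^s/K^2$, and these eigenvalues sum to at most $C_1M/K\le\kappa^2M$.

Let $G'$ be the orthogonal projection of $G$ onto $E^\perp$. Then $\mathbb E\|G-G'\|_{1,p}\le\kappa\sqrt M$. Together with (9) and the value of the trace, this gives
$$3\kappa\sqrt M\le\mathbb E\|G'\|_{1,p}\le\sqrt M.$$
Moreover, the map $g\mapsto G'$ has norm at most $\sqrt{Kb^{-s}}$ into $L^2(p)$, and hence into $L^1(p)$.

For any fixed function $v$, symmetry and the triangle inequality give $\mathbb E\|G'-v\|_{1,p}\ge\mathbb E\|G'\|_{1,p}$. Gaussian concentration now yields
$$\Pr\big(\|G'-v\|_{1,p}\le2\kappa\sqrt M\big)\le\exp\Big(-\frac{\kappa^2Mb^s}{2K}\Big).\tag{11}$$

*Distance from the constraints.* Put $V=V_s+E$. We have
$$\dim V_s\le2\sum_{i<s}M_ib^i\le4Mb^{s-1}.$$
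The choices of $K$ and $b$ therefore imply
$$\xi\dim V\le\xi\Big(\frac4b+\frac{C_1}{K^2}\Big)Mb^s\le\frac{\kappa^2Mb^s}{4K}.$$

The ball of radius $5\sqrt M$ in $(V,\|\cdot\|_{1,p})$ has a $\kappa\sqrt M$-net with at most $e^{\xi\dim V}$ elements. By (11), the probability that $G'$ is within $2\kappa\sqrt M$ of this net is at most
$$\exp\Big(-\frac{\kappa^2Mb^s}{4K}\Big)\le e^{-8\xi}<\frac14.$$
By Markov's inequality, $\Pr(\|G'\|_{1,p}>4\sqrt M)\le1/4$.

Suppose that neither event occurs. Any $v\in V$ within $\kappa\sqrt M$ of $G'$ would lie in the ball of radius $5\sqrt M$, and would place $G'$ within $2\kappa\sqrt M$ of the net. So no such $v$ exists. Since $G-G'\in V$, with probability at least $1/2$ we have
$$\min_{v\in V}\|G-v\|_{1,p}>\kappa\sqrt M.$$

*Duality.* By the Hahn–Banach theorem, this minimum equals $\int hGp$ for some $h$ with $|h|\le1$ that is orthogonal to $V$ in $L^2(p)$. This gives (7) and the first two constraints in (6). Orthogonality to $E$ gives
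$$\|A^*h\|^2\le Kb^{-s}\int h^2p\le Kb^{-s},$$
which is the third constraint. ∎

## Appendix B: Proof of Lemma 4

We choose constants $B$ and $H$ in turn, and then take $L$ sufficiently large.

*Localization.* Let $B\ge2$. We have $\log(1/\gamma)\asymp L$ and $\gamma N\asymp L^{d-1/2}$. Fact 1 at radius $B\gamma/2$ therefore provides a $B\gamma$-net of $\mathcal C'$ in $L^2$, contained in $\mathcal C'$, whose log-cardinality is at most $CN/B$. Here $C$ does not depend on $B$.

By convexity and symmetry of $\mathcal C$, each $f\in\mathcal C'$ is a net point plus twice a member of
$$\mathcal C_1=\{f\in\mathcal C:\|f\|_2\le B\gamma\}.$$
Net points satisfy $\|Uf\|\le\gamma$, so Lemma 3 gives
$$c_1\gamma\sqrt N\le\gamma\sqrt{2CN/B}+2\,\omega(\mathcal C_1).$$
Fix $B$ so large that $\omega(\mathcal C_1)\ge c_1\gamma\sqrt N/4$.

*Clipping.* Put $\tau=H\gamma$ with $H\ge B$. For $f\in\mathcal C_1$,
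$$\int|f-[f]_\tau|^{4/3}\le\tau^{-2/3}\int f^2,\qquad\text{so}\qquad\|f-[f]_\tau\|_{4/3}\le B^{3/2}H^{-1/2}\gamma.$$
The Gaussian field $\Xi=\sum_{Q\in\mathcal Q}g_Qe_Q$ has variance $N$ at every point of $[0,1)^d$. Hence $\mathbb E\|\Xi\|_4\le3^{1/4}\sqrt N$. Since $\langle g,Uf\rangle=\int f\,\Xi$, Hölder's inequality shows that clipping changes the width of $\mathcal C_1$ by at most
$$3^{1/4}B^{3/2}H^{-1/2}\gamma\sqrt N.$$
Fix $H\ge\max\{B,c_1\}$ so large that the clipped class has width at least $c_1\gamma\sqrt N/8$.

*Packing.* Let $\mathcal F\subset\mathcal C_1$ be a maximal family whose clipped functions are $c_1\gamma/16$-separated in $L^2$. It is finite by Fact 1, and its clipped functions form a $c_1\gamma/16$-net of the clipped class. Since $U$ is a contraction and $\mathbb E\|g\|\le\sqrt N$,
$$\frac{c_1\gamma\sqrt N}8\le\frac{c_1\gamma\sqrt N}{16}+B\gamma\sqrt{2\log|\mathcal F|}.$$
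Thus $\log|\mathcal F|\ge c_2N$ with $c_2=c_1^2/(512B^2)$. Both norm conditions of the lemma hold with $\beta=c_1/(16H)$.

Given a large $u$, take the least $L$ with $c_2N\ge u$, and keep $\lceil e^u\rceil$ members of $\mathcal F$. By (8), $N\asymp u$ and $L\asymp\log u$. Therefore $\tau\asymp u^{-1}\log^{d-1/2}u$. ∎

## Appendix C: Proof of Theorem 2

*Lower bound.* Put $k=\lceil20n/T^2\rceil$, so that $20\le k\le21n/T^2$. Let $P$ be uniform on the $k$ points of Theorem 1. Let $\zeta_i$ be the difference between the numbers of $X$'s and $Y$'s at $y_i$ before thinning.

Each $\zeta_i$ is a sum of $n$ independent symmetric variables with values in $\{-1,0,1\}$. Its variance is $v=2nk^{-1}(1-k^{-1})$, and $\mathbb E\zeta_i^4\le v+3v^2$. Hölder's inequality gives
$$\mathbb E|\zeta_i|\ge\frac{(\mathbb E\zeta_i^2)^{3/2}}{(\mathbb E\zeta_i^4)^{1/2}}\ge\frac v{\sqrt{1+3v}}.$$
Since $kv\ge1.9n$ and $3v\le0.3T^2$,
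$$\mathbb E\sum_i|\zeta_i|\ge\frac{1.9n}{\sqrt{1+0.3T^2}}\ge\frac{3n}{2T}.$$

Each discarded point reduces this sum by at most one. Hence the differences $a_i$ after thinning satisfy $\mathbb E\sum_i|a_i|\ge n/(2T)$. By Theorem 1, the expected discrepancy is at least
$$c\,\frac{n}{2Tk}\log^{d-1/2}k\ge\frac{c}{42}\,T\log^{d-1/2}k.$$
Finally, $\log k\ge(1-2\alpha)\log n$.

*Upper bound.* Put $n_1=\lfloor n/(2T)\rfloor$ and $m=2n-n_1$. Draw $m$ independent uniform signs. If either sign occurs more than $n$ times, retain all points.

Otherwise, let $Z_i$ be the next unused $X$ when $\sigma_i=1$, and the next unused $Y$ when $\sigma_i=-1$. Discard the $n_1$ unused points. Sort the $Z_i$ by their last coordinate and replace each other coordinate by its rank, breaking all ties by index. Run Gaussian thinning with $r=d-1$, $q=\lceil\log_2m\rceil$ and $\theta=2T$.

For the analysis, extend both samples to infinite independent sequences, and consider the ideal rule that always takes the second branch. Its points $Z_i$ are independent of the signs. Conditionally on these points, the sorted signs are therefore independent and uniform.

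An orthant of $\mathbb R^d$ selects a prefix of the sorted sequence intersected with an orthant of the grid. Lemma 5 thus bounds the expected discrepancy of the ideal rule by $CT\log^{d-1/2}n$. It also bounds the expected number of rejections by $m/(4T)\le n/(2T)$. The actual rule consequently has budget $n/T$.

By Hoeffding's inequality, the two rules differ with probability at most $2e^{-n_1^2/(4n)}$. On that event the actual discrepancy is at most $n$. Since $T\le n^\alpha$, this adds at most a constant depending on $\alpha$. ∎

## Appendix D: Proof of Theorem 3

*Part 1.* Put $n_1=\lfloor n/(2T)\rfloor$. If $n_1=0$, retain everything, so that $D(S)\le n<2T$.

Otherwise, discard the first $n_1$ points and use them as a pilot sample. Break ties in each coordinate with independent uniform labels. Replace each coordinate of a later point by one plus the number of pilot points below it. Run Gaussian thinning on these grid points with $r=d$, $q=\lceil\log_2(n_1+1)\rceil$ and $\theta=T$. This rule is online and has budget $n/T$. By Lemma 5, its expected running discrepancy on the grid is at most $CT\log^{d+1/2}n$.

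An orthant of $\mathbb R^d$ differs from a possibly empty grid orthant only in points lying in at most $d$ gaps of the pilot sample, one for each coordinate. In the order of one coordinate, the pilot points occupy a uniformly random set of $n_1$ positions out of $n$. A given run of $j$ positions avoids them with probability at most
$$(1-n_1/n)^j\le e^{-j/(4T)}.$$
A union bound shows that the largest gap contains at most $CT\log n$ points in expectation. This term is absorbed in the stated bound.

*Part 2.* Generate the stream by drawing independent uniform points $z_1,\dots,z_n\in[0,1]^{d+1}$ with independent signs, sorting them by the last coordinate, and deleting that coordinate. The running discrepancy of the retained points is then their $\|\cdot\|_{\rm KS}$-discrepancy in dimension $d+1$.

Apply Lemma 4 in dimension $d+1$ with $u=\beta^4n/128$. Then $\tau n\ge c\log^{d+1/2}n$.

For distinct $f,f'\in\mathcal F$, the variables $([f]_\tau-[f']_\tau)^2(z_i)/\tau^2$ lie in $[0,4]$ and have mean at least $\beta^2$. By Hoeffding's inequality, their average is below $\beta^2/2$ with probability at most $e^{-\beta^4n/32}$. The probability that this happens for some pair is at most $4e^{-\beta^4n/64}$.

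Define
$$\mathcal F'=\Big\{f\in\mathcal F:\sum_if(z_i)^2\le8n\tau^2\Big\}.$$
Each $f$ is excluded with probability at most $1/8$. By Markov's inequality, $|\mathcal F'|\ge|\mathcal F|/2$ with probability at least $3/4$.

For large $n$, there is therefore an event of probability at least $1/2$, depending only on the points, on which two things hold. First, $|\mathcal F'|\ge e^u/2$. Second, the clipped members of $\mathcal F'$ are $\beta\tau/2$-separated in the empirical $L^2$ norm.

On this event, apply (1) to the uniform measure on $\{1,\dots,n\}$. We obtain a set $J$ of at least $cn$ indices. Jensen's inequality for the signs outside $J$, followed by symmetry, gives
$$\mathbb E_\sigma\max_{f\in\mathcal F'}\sum_{i=1}^n\sigma_if(z_i)\ge\frac12\,\mathbb E_\sigma\sum_{i\in J}\sigma_i\big(f_\sigma(z_i)-f_{-\sigma}(z_i)\big)\ge c_3\tau n.$$

Use (3) with the maximizing $f$ and $\lambda=4\tau/c_3$. The quadratic term is at most $c_3\tau n/2$. Off the event, the left-hand side of (3) is still nonnegative. Hence
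$$\mathbb ED(S)+\frac{4\tau}{c_3}\cdot\frac nT\ge\frac{c_3\tau n}4.$$
For $T\ge T_0=32/c_3^2$, it follows that $\mathbb ED(S)\ge c_3\tau n/8\ge c\log^{d+1/2}n$. ∎
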